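\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathsf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{\textbf{Shattering of the P\'olya Urn in Spike-and-Slab Factor Analysis with a Large Dictionary and Known Variances: A Two-Thirds Law for the Rank and a Cube-Root Contraction Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
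Bhattacharya and Bhattacharya (2026) draw the $M$ columns of a $p\times M$ loading matrix from a P\'olya urn with a spike-and-slab base measure. For $M=O(\log n)$ they obtain the contraction rate $\sqrt{Ms_0\log n/n}$ and conjecture that the posterior does not overfit the rank. We study how far the dictionary can be enlarged. We keep their theoretical slab scale, take the sparsity cap $s_0=p$, and fix the idiosyncratic and score variances at one.

Let $\sqrt n\ll p\ll n$ and $\sqrt{n/p}\ll M\le(n/p)^{O(1)}$, and let the data be pure noise or have boundedly many factors of the size their calibration allows. Then the posterior deletes no column, and the urn shatters into many small clusters. For an explicit $k^*$ of order $(n/p)^{2/3}\log^{-1/3}(n/p)$, the posterior rank is asymptotic to $M$ if $M\le k^*$ and to $k^*$ if $M\gg k^*$. In the second case the exact Frobenius contraction rate is $(p/n)^{1/3}\log^{1/6}(n/p)$, although $\sqrt{p/n}$ is attainable. These laws persist, with modified constants, for boundedly many strong factors drawn from the base measure, provided $p\ge n^{4/7}$ and a fixed fraction of the true columns is zero. For noise and for these random truths, the urn does not shatter if $M\ll\sqrt{n/p}$ or $\log M\ll p\ll\sqrt n$. Finally, whenever $\log n\ll M\le n^{1/4}$, there is a dimension at which every other hypothesis of the conjecture holds and the posterior rank is $(1-o(1))M$.
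\end{abstract}

\section{Introduction}
\label{sec:intro}

A Gaussian factor model describes independent observations $Y_1,\dots,Y_n\in\R^p$ by
\begin{equation}
\label{eq:model}
Y_i\sim\N_p(0,\Sigma),\qquad \Sigma=F\Lambda F^\top+\Psi,
\end{equation}
where $F$ is a $p\times M$ loading matrix and $\Lambda$ and $\Psi$ are diagonal. When the number of factors is unknown, one chooses $M$ generously and relies on the prior to dispose of the surplus columns.

\citet{bb}, henceforth BB, propose to do this with a P\'olya urn. The urn ties columns together, and its coordinatewise spike-and-slab base measure can set a whole cluster to zero. With at most $s_0$ non-zero entries per column and slab variance $1/(Ms_0)$, their Theorem~7.10 gives the Frobenius contraction rate
\[
\varepsilon_n=\sqrt{Ms_0\log n/n},\qquad\text{provided } M\le C\log n \text{ and } \varepsilon_n\to0 .
\]
Their Conjecture~9.4 states that, for known $\Psi$, the posterior probability of too large a rank tends to zero.

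Both the restriction on $M$ and the factor $\sqrt M$ look removable. The urn produces only about $\alpha\log M$ distinct columns, and a single zero atom can absorb any number of surplus ones. In this article we show that neither can be removed, and we compute what the posterior does instead. We work with $s_0=p$, $\Psi=I_p$ and, except where stated, $\Lambda=I_M$.

The mechanism is the following. If $\pi_0$ is the spike mass, a zero atom has prior probability $\pi_0^p$, so deleting the surplus costs order $p$ on the logarithmic scale. The urn can instead divide the surplus among $k$ clusters with unrelated atoms, each too weak to be detected. To leading orders, this costs
\begin{equation}
\label{eq:cost}
\frac{\kappa}{4}+\frac{\kappa^2}{8k^2}+k\log k,\qquad \kappa\asymp n/p .
\end{equation}
The first term comes from the trace of the sample covariance, the second from the spread of its eigenvalues, and the third from the urn. This option requires $k\gg\sqrt{n/p}$, and it is the cheaper one when $p\gg\sqrt n$. We prove that the posterior then selects the $k$ that minimises \eqref{eq:cost} among the values available. We call this \emph{shattering}. Table~\ref{tab:phases} shows the outcome for pure noise.

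\begin{table}[htbp]
\centering
\small
\caption{The posterior under pure noise, with $p=\lfloor n^a\rfloor$, $M=\lfloor n^b\rfloor$, $0<a<1$ and $b>0$. The constant $v$ is defined in Section~\ref{sec:model}, and $k^*\asymp(n/p)^{2/3}\log^{-1/3}(n/p)$.}
\label{tab:phases}
\begin{tabular}{lll}
\hline
Regime & Clusters & $\|\Sigma-\Sigma_0\|_F$\\
\hline
$b<(1-a)/2$ & exactly one & $O(\sqrt{p/n})$\\
$a<1/2$, $b\ge(1-a)/2$ & one holds $(1-o(1))M$ columns & not determined here\\
$a>1/2$, $(1-a)/2<b<2(1-a)/3$ & $(1+o(1))M$ & $(1+o(1))v/\sqrt M$\\
$a>1/2$, $b\ge2(1-a)/3$ & $(1+o(1))k^*$ & $(1+o(1))v/\sqrt{k^*}$\\
\hline
\end{tabular}
\end{table}

The hypotheses of BB stop exactly at this transition. Together, $M\le C\log n$ and $\varepsilon_n\to0$ imply $M^2s_0/n\to0$. As soon as $M/\log n\to\infty$, the condition $\varepsilon_n\to0$ is compatible with $M^2s_0/n\to\infty$, and almost every candidate column can become a separate factor.

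Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:calibrated} draws the consequences for the results of BB. Section~\ref{sec:none} treats the regimes without shattering and a repair of the prior, and Section~\ref{sec:discussion} concludes. Two calculations are collected in the Appendix.

\section{Related Work and Distinction from Existing Results}
\label{sec:related}

\subsection{Contraction and Rank Recovery in Factor Models}

\citet{pati} and \citet{gao} obtain contraction rates for sparse factor and principal component models, and \citet{ohn} prove posterior consistency for the number of factors. These are positive results for other priors. On the negative side, \citet{ma} show that independent priors on the loadings can inflate their magnitude when $p$ far exceeds $n$. Our results concern $p\ll n$, where the posterior still contracts in operator norm at rate $\sqrt{p/n}$. \citet{grushanina} studies how the number of candidate columns affects the evidence needed to activate a factor under an exchangeable shrinkage prior.

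\subsection{The Number of Clusters under a Dirichlet Process}

Dirichlet process mixtures with fixed concentration are inconsistent for the number of components \citep{miller}. \citet{ascolani} gives conditions under which their posterior number of clusters grows logarithmically, as it does under the prior. \citet{chandra} show that, for a fixed sample of diverging dimension, a mixture posterior can put every observation in its own cluster. This is the closest precedent for shattering. Here the clustered objects are unobserved columns, and we obtain the asymptotic number of clusters.

\subsection{Likelihood Ratios in Spiked Models}

For a fixed number of weak spikes $w_j$ in uniformly random directions, and for $p\asymp n$, \citet{onatski} show that the null log-likelihood ratio is asymptotically normal with mean $\frac14\sum_{j,l}\log(1-nw_jw_l/p)$. Expanding this formula suggests the first two terms of \eqref{eq:cost}. We need those terms for a diverging number of non-Gaussian spikes, where the null and the alternative are not contiguous.

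Our proof borrows three ideas. The second-moment method for spiked models is developed by \citet{perry}, and \citet{banerjee} refine it using linear spectral statistics. The passage from a second-moment bound to a lower tail by convexity is due to \citet[Section~2.2]{talagrand}. We combine these with an exact tilt that changes the degrees of freedom of the Wishart law. We know of no earlier result giving the exponents $2/3$ and $1/3$ obtained below.

\section{The Model and the True Values}
\label{sec:model}

\subsection{The Prior}

We take $\Lambda=I_M$ and $\Psi=I_p$ in \eqref{eq:model}; BB fix the same two matrices in their discussion of overfitting (their Section~9.4). Thus $\Sigma=I+L$ with $L=FF^\top$. The columns of $F$ follow a P\'olya urn with fixed concentration $\alpha$ and base measure $G_0$. Under $G_0$ the $p$ entries are independent copies of $\xi/\sqrt{Mp}$, where
\[
\xi\sim\pi_0\delta_0+(1-\pi_0)\N_{[-B_0,B_0]}(0,1),\qquad v=\E\xi^2 .
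\]
The slab is a truncated normal, and $\pi_0\in(0,1)$ and $B_0>1$ are fixed. This is the prior on $F$ in Assumption~7.5 of BB, with $s_0=p$.

Let $K$ be the number of clusters. Listed in uniformly random order, their sizes have the law \citep[Chapters~2--3]{pitman}
\begin{equation}
\label{eq:ewens}
\Pi(n_1,\dots,n_K)=\frac{M!\,\Gamma(\alpha)}{\Gamma(\alpha+M)}\cdot\frac{\alpha^K}{K!\,n_1\cdots n_K}.
\end{equation}
The first fraction is of order $M^{1-\alpha}$. Given the sizes,
\begin{equation}
\label{eq:L}
L=\frac1p\sum_{j=1}^Kw_j\zeta_j\zeta_j^\top,\qquad w_j=\frac{vn_j}{M},\qquad \sum_jw_j=v,
\end{equation}
where the standardised atoms $\zeta_j\in\R^p$ have independent entries distributed as $\xi/\sqrt v$. These entries are bounded and symmetric, with variance one. Always $\tr L\le B_0^2$. We write $\theta$ for the sizes and atoms, and $r=\rank L\le K$.

\subsection{The True Values}

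\begin{assumption}[True loadings]
\label{ass:truth}
The integer $q\ge0$ is fixed. The matrix $F_0$ consists of $q$ independent draws from $G_0$, repeated $m_1,\dots,m_q\ge1$ times, and of $M_0=M-\sum_jm_j$ zero columns. The ratio $M_0/M$ is bounded away from zero.
\end{assumption}

Put $L_0=F_0F_0^\top$ and $\Sigma_0=I+L_0$. The case $q=0$ is pure noise. The $j$th factor has variance about $vm_j/M$, so it is strong when $m_j\asymp M$. Deterministic loadings are treated in Section~\ref{sec:calibrated}.

Let $P^*$ be the joint law of $F_0$ and the $n\times p$ data matrix $Y$, and let $S=Y^\top Y/n$. An event is \emph{negligible} if its posterior probability tends to zero in $P^*$-probability. Its complement holds \emph{with high posterior probability}, abbreviated w.h.p.p. Throughout,
\[
N:=n/p\to\infty,\qquad p\to\infty,\qquad \log M=o(p).
\]
The symbol $\|\cdot\|$ denotes the operator or Euclidean norm, and $c,C$ are positive constants that do not depend on $n$.

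\subsection{A Transfer Principle}

We use the following bound \citep[Theorem~4.6.1]{vershynin}. Let $\Xi$ be a $d_1\times d_2$ matrix with independent centred entries of variance one, either Gaussian or uniformly bounded. If $u\ge0$ and $d_2+u\le d_1$, then
\begin{equation}
\label{eq:rm}
\Pr\Bigl(\|\Xi^\top\Xi/d_1-I\|>C\sqrt{(d_2+u)/d_1}\Bigr)\le2e^{-u}.
\end{equation}
Let $\PP$ be the joint law of $(\theta,Y)$ under the prior and the model. Let $g$ and $g_0$ be the densities of $Y$ under $\PP$ and $P^*$.

\begin{lemma}[Transfer]
\label{lem:transfer}
Let Assumption~\ref{ass:truth} hold.
\begin{enumerate}
\item[(i)] If $P^*(g\ge z_ng_0)\to1$, then every event $A_n$ in $(\theta,Y)$ with $\PP(A_n)=o(z_n)$ is negligible.
\item[(ii)] One may always take $z_n=cM^{-C}\pi_0^p$.
\item[(iii)] W.h.p.p., $\|S-\Sigma\|$, $\|S-\Sigma_0\|$ and $\|\Sigma-\Sigma_0\|$ are at most $CN^{-1/2}$.
\end{enumerate}
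\end{lemma}

\begin{proof}
Part (i) follows from $\int_{\{g\ge z_ng_0\}}\Pi(A_n\mid Y)\,g_0\le z_n^{-1}\PP(A_n)$. For (ii), condition the prior on the sizes $(m_1,\dots,m_q,M_0)$ and on the last atom being zero. By \eqref{eq:ewens} this event has probability at least $cM^{-C}\pi_0^p$, and given it the data have density $g_0$. For (iii), recall that $\|\Sigma\|$ and $\|\Sigma_0\|$ are bounded. Apply \eqref{eq:rm} to the whitened data, with $u$ a large multiple of $p$, under both $\PP$ and $P^*$, and use (i) and (ii).
\end{proof}

\section{Exact Rank and Contraction Rate for a Large Dictionary}
\label{sec:main}

\subsection{Assumptions}

Define
\begin{equation}
\label{eq:k}
\rho=\frac{vM_0}{M},\qquad \kappa=\rho^2N,\qquad k^*=\Bigl(\frac{3\kappa^2}{8\log\kappa}\Bigr)^{1/3},\qquad k=\min\{M_0,\lfloor k^*\rfloor\}.
\end{equation}
The number $\rho$ is the expected total variance of the surplus columns if they are drawn from $G_0$.

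\begin{assumption}[Large dictionary]
\label{ass:large}
\leavevmode
\begin{enumerate}
\item[(i)] $p^2/n\to\infty$, $M^2p/n\to\infty$ and $\log M=O(\log N)$.
\item[(ii)] Either $M_0\le k^*$ for all large $n$, or $M_0/k^*\to\infty$.
\item[(iii)] If $q\ge1$, then $n^4=O(p^7)$.
\end{enumerate}
\end{assumption}

Condition (ii) omits a window in which the cluster sizes are bounded and their integrality affects the constants.

\subsection{Main Result}

\begin{theorem}[Shattering]
\label{thm:main}
Under Assumptions~\ref{ass:truth} and~\ref{ass:large}, for every $\epsilon>0$ the following hold w.h.p.p. No column of $F$ is zero, and
\[
\Bigl|\frac Kk-1\Bigr|\le\epsilon,\qquad
\Bigl|\frac rk-1\Bigr|\le\epsilon,\qquad
\Bigl|\frac{\sqrt k}{\rho}\,\|\Sigma-\Sigma_0\|_F-1\Bigr|\le\epsilon .
\]
\end{theorem}

\begin{remark}[The cube-root rate]
When $M_0/k^*\to\infty$, the error is of exact order $(p/n)^{1/3}\log^{1/6}(n/p)$. By contrast, keeping only the $q$ leading eigencomponents of $S-I$ estimates $L_0$ with Frobenius error $O_P(\sqrt{p/n})$, by Lemma~\ref{lem:transfer}(iii) and Weyl's inequality.
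\end{remark}

\subsection{Proof of the Shattering Result}

Put $V=\kappa/k$. The assumptions give
\begin{equation}
\label{eq:scales}
\sqrt N\ll k\ll N^{2/3}\ll V^2\ll N\ll p,\qquad k\log k\le(1+o(1))\frac{V^2}4 .
\end{equation}
The last relation is an equality when $M_0/k^*\to\infty$. We compute all logarithms up to $o(V^2)$. Steps~2 and~3 bound $g/g_0$ from below, and Steps~4 and~5 give the matching upper bound.

\subsubsection{Step 1: Two exponential moments}

Let $d\in\{p,p-q\}$. For a $d\times d$ matrix $L\succeq0$, let $\E_L$ denote expectation when $S$ is the sample second-moment matrix of $n$ draws from $\N_d(0,I+L)$. With $B=L(I+L)^{-1}$, the likelihood ratio against $L=0$ is
\begin{equation}
\label{eq:lr}
\mathcal R_L=\det(I-B)^{n/2}\exp\{\tfrac n2\tr(BS)\}.
\end{equation}
Set $\beta=\rho/p$ and $t=V/p$, and define
\[
U(S)=\tfrac n2\tr(S-I),\qquad D(S)=\tfrac n2\{\tr(S-I)-\log\det S\}-\mu_d,\qquad T=\beta U+tD,
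\]
where the constant $\mu_d$ makes $\E_0D=0$. The next two lemmas are proved in the Appendix.

\begin{lemma}[Tilted Wishart moments]
\label{lem:tilt}
Fix $s>0$. Under $\E_0$, the variables $\beta U$ and $T$ are centred with variance $O(N)$, and $\log\E_0e^{-stD}=(1+o(1))s^2V^2/8$. Uniformly over $L\succeq0$ with $\|L\|\le CN^{-1/2}$ and $\tr L\le C$,
\[
\log\E_Le^{-sT}=\frac{s^2\kappa}4-\frac{s\rho N}2\tr L+\frac{s^2V^2}8-(1+o(1))\frac{sVN}4\|L\|_F^2+o(V^2).
\]
\end{lemma}

\begin{lemma}[Quadratic forms]
\label{lem:quad}
If $\zeta$ is a standardised atom, $A\succeq0$ and $\|A\|$ is below a small constant, then
\[
\log\E\exp(\tfrac12\zeta^\top A\zeta)\le\tfrac12\tr A+\tfrac14(1+C\|A\|)\|A\|_F^2+C\sum_iA_{ii}^2+C\|A\| .
\]
\end{lemma}

\subsubsection{Step 2: The marginal likelihood of many weak factors}

\begin{lemma}
\label{lem:lower}
Fix the true atoms, and fix weights $w_1,\dots,w_k$ with $\max_j|kw_j/\rho-1|\to0$ and $\sum_jw_j=\rho+O(1/k)$. Let $Q$ be the law of the data when the covariance is $\Sigma_0+\tilde L$, where $\tilde L=p^{-1}\sum_{j\le k}w_j\zeta_j\zeta_j^\top$ and the $\zeta_j$ are integrated out. Then, for every $\epsilon>0$,
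\[
P_{\Sigma_0}\Bigl(\log\frac{dQ}{dP_{\Sigma_0}}\ge-\frac\kappa4-\frac{V^2}8-\epsilon V^2\Bigr)\to1 .
\]
\end{lemma}

The lemma holds along every sequence of true atoms and such weights, so the convergence is uniform in them.

\begin{proof}
\emph{(a) Whitening.} Replace $Y$ by $Y\Sigma_0^{-1/2}$, which is standard Gaussian, and put $L=\Sigma_0^{-1/2}\tilde L\Sigma_0^{-1/2}$. We use Step~1 with $d=p$.

Since $k=o(p)$, \eqref{eq:rm} shows that, with probability tending to one, $\tilde L$ has $k$ non-zero eigenvalues, all equal to $(1+o(1))\rho/k$. Also $\Var(\tr\tilde L)=O(1/(kp))=o(k^{-2})$. The matrix $L$ has the eigenvalues of $\tilde L^{1/2}\Sigma_0^{-1}\tilde L^{1/2}$, which differs from $\tilde L$ by a matrix of rank at most $q$ and norm at most $\|\tilde L\|$. Hence, on a set of atoms of probability tending to one,
\begin{equation}
\label{eq:good}
\|L\|=O(1/k),\qquad \tr L=\rho+O(1/k),\qquad N\|L\|_F^2=(1+o(1))V .
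\end{equation}
The same three estimates then hold for $B$. Let $\Av$ denote the average over atoms conditioned on this set, and put $Z=\Av\mathcal R_L$. For large $n$ we have $dQ/dP_{\Sigma_0}\ge Z/2$.

\emph{(b) The overlap of two copies.} Let primes denote an independent copy. We claim that, uniformly for $0\le s\le3$,
\begin{equation}
\label{eq:overlap}
\log\Av\exp\{\tfrac{sn}2\tr(LL')\}\le\frac{s\kappa}2+\frac{s^2V^2}4+o(V^2).
\end{equation}
Fix $L'$ and remove the conditioning on $L$, which costs a factor of at most two. The exponent is a sum of independent terms $\frac12\zeta_j^\top A_j\zeta_j$, where
\[
A_j=sNw_j\Sigma_0^{-1/2}L'\Sigma_0^{-1/2}=sNw_j\Sigma_0^{-1}\tilde L'\Sigma_0^{-1}.
\]
By \eqref{eq:good} and $\Sigma_0\succeq I$,
\[
\|A_j\|=O(N/k^2)=o(1),\quad \sum_j\tr A_j\le s\kappa+O(V),\quad \sum_j\|A_j\|_F^2\le(1+o(1))s^2V^2 .
\]
In particular $\sum_j\|A_j\|=O(V)$. The entries of $L_0$ are $O(1/p)$, so every vector $\Sigma_0^{-1}\zeta'_l=\zeta'_l-L_0\Sigma_0^{-1}\zeta'_l$ has bounded entries. Therefore $(A_j)_{ii}=O(V/p)$ and $\sum_{j,i}(A_j)_{ii}^2=O(kV^2/p)=o(V^2)$. Lemma~\ref{lem:quad} now gives \eqref{eq:overlap}.

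\emph{(c) Two moments.} Let $X=Ze^{-T}$. Lemma~\ref{lem:tilt} with $s=1$ and \eqref{eq:good} give
\begin{equation}
\label{eq:first}
\log\E_0X=-\kappa/4-V^2/8+o(V^2).
\end{equation}
Define $L''$ by $L''(I+L'')^{-1}=B+B'$. From \eqref{eq:lr} and the identity $(I+L)(I-B-B')(I+L')=I-LL'$,
\begin{equation}
\label{eq:product}
\mathcal R_L\mathcal R_{L'}=\mathcal R_{L''}\det(I-LL')^{-n/2}.
\end{equation}
Since $L''\succeq B+B'$, we have $\tr L''\ge2\rho-O(1/k)$ and $N\|L''\|_F^2\ge(2-o(1))V$. Lemma~\ref{lem:tilt} with $s=2$ yields
\begin{equation}
\label{eq:double}
\log\E_{L''}e^{-2T}\le-\kappa-V^2/2+o(V^2).
\end{equation}
The eigenvalues of $LL'$ are non-negative and $O(k^{-2})$, so $-\log\det(I-LL')\le(1+O(k^{-2}))\tr(LL')$.

We shall also need to control a gradient. Put $\bar B=\Av(B\mathcal R_L)/Z$ and $H=\frac n2\|\bar B-\beta I\|_F^2$. Then $H$ is the average, with weights $\mathcal R_L\mathcal R_{L'}/Z^2$, of
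\[
\tfrac n2\tr\{(B-\beta I)(B'-\beta I)\}\le\tfrac n2\tr(LL')-\kappa/2+O(V).
\]
For $u\in\{0,1\}$, apply Jensen's inequality to $e^{uH}$. Then use \eqref{eq:product}, \eqref{eq:double}, and \eqref{eq:overlap} with $s=1+u+O(k^{-2})$. Since $\kappa/k^2\to0$, the result is
\begin{equation}
\label{eq:second}
\log\E_0(X^2e^{uH})\le-\frac\kappa2+\frac{(1+u)^2-2}4\,V^2+o(V^2).
\end{equation}

\emph{(d) From moments to high probability.} By \eqref{eq:first}, \eqref{eq:second} with $u=0$, and the Paley--Zygmund inequality, the event $\{X\ge\frac12\E_0X\}$ has probability at least $e^{-o(V^2)}$. We remove three subsets from it.
\begin{itemize}
\item The part where $H>V^2$ has probability at most $e^{-V^2/4+o(V^2)}$, by Markov's inequality and \eqref{eq:second} with $u=1$.
\item The set $\{tD<-\epsilon V^2\}$ has probability at most $e^{-(2-o(1))\epsilon^2V^2}$, by Lemma~\ref{lem:tilt} with $s=4\epsilon$.
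\item The set $\{\|S\|>2\}$ has probability at most $2e^{-cn}$, by \eqref{eq:rm}.
\end{itemize}
The remaining set $\mathcal A\subset\R^{n\times p}$ still has probability at least $e^{-o(V^2)}$.

Let $\Phi(Y)=\log Z-\beta U+\kappa/4$. Its gradient is $Y(\bar B-\beta I)$. On $\mathcal A$ we therefore have
\[
\Phi\ge-V^2/8-\epsilon V^2-o(V^2),\qquad \|\nabla\Phi\|_F^2\le2\|S\|H\le4V^2 .
\]
The standard Gaussian law satisfies $\Pr(\mathcal A)\Pr\{\operatorname{dist}(Y,\mathcal A)\ge h\}\le e^{-h^2/4}$ \citep{maurey}. So, with probability tending to one, some $Y'\in\mathcal A$ has $\|Y-Y'\|_F\le\epsilon V$.

Because $B\succeq0$, the function $\log Z$ is convex in $Y$, and hence so is $\Phi+\frac\beta2\|Y\|_F^2$. Thus, for large $n$,
\[
\Phi(Y)\ge\Phi(Y')-2\epsilon V^2-\tfrac\beta2\epsilon^2V^2\ge-V^2/8-4\epsilon V^2 .
\]
Finally $\beta U=O_P(\sqrt N)=o_P(V^2)$, and $\epsilon$ is arbitrary.
\end{proof}

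\subsubsection{Step 3: The prior predictive density}

Consider size vectors $(m_1,\dots,m_q,n_1,\dots,n_k)$ with $\sum_jn_j=M_0$, chosen as follows. If $k=M_0$, take every $n_j=1$. Otherwise $\bar n=M_0/k\to\infty$. Start from sizes in $\{\lfloor\bar n\rfloor,\lceil\bar n\rceil\}$ with sum $M_0$, and add integers of absolute value at most $h=\lfloor\bar n/\log k\rfloor$ that sum to zero.

Zero is a mode of a sum of independent uniform variables on $\{-h,\dots,h\}$. So there are at least $(2h+1)^k/(2hk+1)$ choices. Since $2h+1\ge\bar n/\log k$ and $n_j\le2\bar n$, formula \eqref{eq:ewens} gives these vectors, in either case, total prior mass at least
\[
cM^{-C}\frac{\alpha^{k+q}}{(k+q)!}(2\log k)^{-k}=\exp\{-k\log k+o(V^2)\}.
\]
Their weights $w_j=vn_j/M$ satisfy the hypotheses of Lemma~\ref{lem:lower}.

Let $\bar Q$, with density $\bar g$, be the predictive law given this set of size vectors. The first $q$ atoms have the law of the true atoms. Hence $\bar Q$ is the average of the laws $Q$ of Lemma~\ref{lem:lower} over true atoms and sizes. Put $z=\exp(-\kappa/4-V^2/8-\epsilon V^2)$ and $E=\{\bar g<ze^{-\epsilon V^2}g_0\}$. The lemma gives $P_{\Sigma_0}(E)\le o(1)+Q(E)/z$, and averaging gives
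\[
P^*(E)\le o(1)+\bar Q(E)/z\le o(1)+e^{-\epsilon V^2}.
\]
Letting $\epsilon$ decrease slowly, we may therefore apply Lemma~\ref{lem:transfer}(i) with
\begin{equation}
\label{eq:z}
\log z_n=-\kappa/4-V^2/8-k\log k-o(V^2).
\end{equation}
In particular $z_n\ge e^{-CN}$.

\subsubsection{Step 4: An upper bound for each parameter}

We return to the unwhitened data and to the matrix $L$ of \eqref{eq:L}. Let $L^\flat$ and $S^\flat$ be the compressions of $L$ and $S$ to the span of eigenvectors for the $p-q$ smallest eigenvalues of $L$. We use Step~1 with $d=p-q$.

\paragraph{Step 4(a): An event for the data.}
Let $T^*$ be the value of $T$ at the diagonal matrix formed by the $p-q$ smallest eigenvalues of $S$. It depends on the data alone.

Suppose that $\|S-\Sigma\|$ and $\|L^\flat\|$ are $O(N^{-1/2})$. Then those eigenvalues, and the eigenvalues of $S^\flat$, lie in an interval $1\pm CN^{-1/2}$. By Cauchy interlacing, the counting functions of the two lists differ by at most $q$. On this interval, $x\mapsto\frac n2\{\beta(x-1)+t(x-1-\log x)\}$ has total variation $O(\sqrt N+V)$. Hence
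\begin{equation}
\label{eq:interlace}
T(S^\flat)=T^*+O(\sqrt N).
\end{equation}
Apply this to the truth, for which $L_0^\flat=0$. Lemma~\ref{lem:tilt} gives $T^*=O_P(\sqrt N)$. Also $\tr L_0=v-\rho+O_P(p^{-1/2})$. Let $\hat\ell_1\ge\dots\ge\hat\ell_p$ be the eigenvalues of $S-I$. By Weyl's inequality, the event
\[
\mathcal E=\Bigl\{T^*\le N^{2/3},\quad \hat\ell_{q+1}\le CN^{-1/2},\quad \Bigl|\sum_{i\le q}\hat\ell_i-(v-\rho)\Bigr|\le CN^{-1/2}\Bigr\}
\]
has $P^*$-probability tending to one.

\paragraph{Step 4(b): Negligible parameters.}
Given the sizes, Hoeffding's lemma gives
\begin{equation}
\label{eq:hoeffding}
\log\E\exp\{u(\tr L-v)\}\le Cu^2\sum_jw_j^2/p,\qquad u\in\R .
\end{equation}
Let $\eta=(N/p)^{1/4}$, which tends to zero. By \eqref{eq:hoeffding} and \eqref{eq:rm}, each of the following events has prior probability $O(e^{-c\eta^2p})$:
\begin{enumerate}
\item[(i)] $|\tr L-v|>\eta$;
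\item[(ii)] some atom has $\|\zeta_j\|^2<p/2$;
\item[(iii)] in the case $k=M_0$, where $K\le M=o(N)$, the matrix $(\zeta_j^\top\zeta_l/p)_{j,l\le K}$ has an eigenvalue below $1-\eta$.
\end{enumerate}
Since $\eta^2p=\sqrt{Np}\gg N$, these events are negligible by \eqref{eq:z}. By (ii), w.h.p.p.\ no column is zero.

\paragraph{Step 4(c): The bound.}
Put $\mathcal E_\theta=\mathcal E\cap\{\|S-\Sigma\|\le CN^{-1/2}\}$. Call $\theta$ \emph{admissible} if it avoids (i)--(iii) and $\mathcal E_\theta$ is non-empty. W.h.p.p., $\theta$ is admissible and $Y\in\mathcal E_\theta$. For admissible $\theta$, Weyl's inequality gives
\begin{equation}
\label{eq:admissible}
\|L^\flat\|=O(N^{-1/2}),\qquad \tr L^\flat=\rho+(\tr L-v)+O(N^{-1/2})=\rho+o(1).
\end{equation}
Define
\[
x=K/k,\qquad y=k\|L^\flat\|_F^2/\rho^2 .
\]
On $\mathcal E_\theta$ we have $T(S^\flat)\le o(V^2)$, by \eqref{eq:interlace} and \eqref{eq:scales}. Markov's inequality for $e^{-T(S^\flat)}$ and Lemma~\ref{lem:tilt} then give, uniformly in admissible $\theta$,
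\begin{equation}
\label{eq:upper}
\log P_\theta(\mathcal E_\theta)\le-\frac\kappa4+\frac{V^2}8-(1-o(1))\frac{yV^2}4-\frac{\rho N}2(\tr L-v)+o(V^2).
\end{equation}

\subsubsection{Step 5: Combining the bounds}

Fix $x_0,y_0\ge0$. Let $A$ be the event that $\theta$ is admissible, $Y\in\mathcal E_\theta$, $x\ge x_0$ and $y\ge y_0$. In \eqref{eq:upper}, replace $y$ by $y_0$ and integrate over the atoms, given sizes that occur in some admissible $\theta$. By \eqref{eq:hoeffding}, the trace term contributes at most $CN^2\sum_jw_j^2/p$ to the exponent.

This contribution is $o(V^2)$. For $q\ge1$ it is $O(N^2/p)=O(N^{2/3})$, by Assumption~\ref{ass:large}(iii). For $q=0$, admissibility forces $w_j\le2\|L\|=O(N^{-1/2})$ for every $j$, so it is $O(N^{3/2}/p)=o(\sqrt N)$.

Under the prior, $K$ is a sum of independent Bernoulli variables with total mean $O(\log M)=O(\log k)$. Chernoff's bound gives $\log\Pi(K\ge x_0k)\le-x_0k\log k+o(V^2)$. Together with \eqref{eq:z}, this yields
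\[
\log\frac{\PP(A)}{z_n}\le(1-y_0)\frac{V^2}4+(1-x_0)k\log k+o(V^2).
\]
By \eqref{eq:scales}, $A$ is negligible whenever $x_0+y_0>2$, provided that $x_0\le1$ in the case $k=M_0$.

In that case larger values of $x_0$ are not needed. An admissible $L$ then has $K$ eigenvalues of size at least $(1-\eta)v/M$. Thus $(K-q)(1-\eta)v/M\le\tr L^\flat=\rho+o(1)$, which gives $x\le1+o(1)$.

In both cases, finitely many such quadrants cover the admissible pairs with $x+y\ge2+\epsilon$. Hence $x+y<2+\epsilon$ w.h.p.p., for every $\epsilon>0$. On the other hand, the Cauchy--Schwarz inequality and \eqref{eq:admissible} give
\[
x\ge\frac rk\ge\frac{(\tr L^\flat)^2}{k\|L^\flat\|_F^2}=\frac{1-o(1)}y .
\]
These two facts force $x$, $y$ and $r/k$ to converge to one.

Finally, extend $L^\flat$ by zero to $\R^p$. The matrix $\Sigma-\Sigma_0-L^\flat$ has rank at most $2q$. Its norm is $O(N^{-1/2})$ w.h.p.p., by Lemma~\ref{lem:transfer}(iii) and \eqref{eq:admissible}. Therefore
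\[
\|\Sigma-\Sigma_0\|_F=\rho\sqrt{y/k}+O(N^{-1/2}).
\]
Since $k=o(N)$, Theorem~\ref{thm:main} follows. \qed

\section{Calibrated Loadings and the Logarithmic Dictionary Bound}
\label{sec:calibrated}

\subsection{Deterministic Loadings}

Assumption~7.4 of BB requires the true loadings to lie inside the support of the slab. For a bounded number of factors, every such matrix leads to shattering. In this section $P^*$ is the law of the data under the given $F_0$.

\begin{theorem}[Calibrated truths]
\label{thm:calibrated}
Let $F_0$ be deterministic, with at most $q_0$ non-zero columns for a fixed $q_0$, and with entries bounded by $B_0/\sqrt{Mp}$ in absolute value. Define \eqref{eq:k} with $M_0=M$, so that $\rho=v$, and let Assumption~\ref{ass:large}(i)--(ii) hold. Then the conclusions of Theorem~\ref{thm:main} hold.
\end{theorem}

\begin{proof}
Let $R$ be a diagonal matrix of independent uniform signs. The prior is invariant under $F\mapsto RF$. So the posterior law of $K$, $r$, $\|L\|_F$ and the number of zero columns is the same for the data $Y$ and $YR$. We may therefore replace the law of the data by the mixture $\bar P$ over $R$ of the laws with covariance $I+RL_0R$.

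Let $f_j$ be the non-zero columns of $F_0$. Since $\|L_0\|=O(1/M)$, identity \eqref{eq:product} gives, for large $n$,
\[
\E_0\Bigl(\frac{d\bar P}{dP_I}\Bigr)^2\le\E\exp\Bigl\{n\sum_{j,l}(f_j^\top Rf_l)^2\Bigr\}\le\Bigl(1-\frac{2q_0^2B_0^4n}{M^2p}\Bigr)^{-1/2}\to1 .
\]
The second inequality uses H\"older's inequality and the fact that each $f_j^\top Rf_l$ is sub-Gaussian with variance proxy $B_0^4/(M^2p)$. Thus the total variation distance between $\bar P$ and the pure-noise law tends to zero, and Theorem~\ref{thm:main} with $q=0$ applies. It remains to note that $\|L_0\|_F=O(1/M)=o(k^{-1/2})$.
\end{proof}

\subsection{The Bound $M\le C\log n$ Cannot Be Relaxed}

\begin{corollary}
\label{cor:log}
Suppose that $M/\log n\to\infty$ and $M\le n^{1/4}$. Let $\omega_n\to\infty$ with $\omega_n\le\min\{\log M,\sqrt{M/\log n}\}$, and take $p=s_0=\lfloor n\omega_n/M^2\rfloor$. Then $Ms_0\log n/n\to0$. For every truth as in Theorem~\ref{thm:calibrated}, w.h.p.p.,
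\[
r=(1-o(1))M,\qquad \|\Sigma-\Sigma_0\|_F=(1+o(1))\,v\sqrt{\frac{Ms_0}{n\omega_n}} .
\]
The same holds, with $v\underline\lambda$ in place of $v$, if the score variances have the prior of BB: they are independent, with a density bounded below on a fixed support $[\underline\lambda,\overline\lambda]\subset(0,\infty)$.
\end{corollary}

\begin{proof}
We have $Ms_0\log n/n\le\omega_n\log n/M\to0$ and $N\sim M^2/\omega_n$. Also $M^2p/n\sim\omega_n$ and $p^2/n\ge(1-o(1))\omega_n^2$. Finally $M^3\log M=o(N^2)$, so $k=M$ and $M\log M=o(V^2)$. Theorem~\ref{thm:calibrated} gives the first assertion.

For random score variances, the sign argument again reduces the problem to $q=0$. Put $\rho=v\underline\lambda$. The weight $w_j$ is now $v/M$ times the sum of the $\lambda_i$ in cluster $j$, and $W=\sum_jw_j$ lies in $[\rho,v\overline\lambda]$.

In Step~3, also require $\lambda_i\le\underline\lambda+1/M$ for all $i$. This costs $O(M\log M)=o(V^2)$ in the exponent, and Lemma~\ref{lem:lower} applies to the resulting weights. So \eqref{eq:z} holds, and with it Lemma~\ref{lem:transfer}(iii).

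In Steps~4 and~5, omit the third condition in $\mathcal E$, condition on $\Lambda$ as well as on the sizes, and centre $\tr L$ at $W$. Now $L^\flat=L$ and $\tr L\ge\rho+(\tr L-W)$. Hence \eqref{eq:upper} holds with $W$ in place of $v$, and $r/k\ge(1-o(1))/y$ still holds. The bound $x\le1$ is trivial. The rest of Step~5 is unchanged.
\end{proof}

\begin{remark}[Consequences for the results of BB]
Take a one-factor truth satisfying their calibration. Every hypothesis of their Conjecture~9.4 then holds except $M\le C\log n$, and the posterior finds $(1-o(1))M$ factors. The error equals their $\varepsilon_n$ up to a factor of order $\sqrt{\omega_n\log n}$, and $\omega_n$ may grow arbitrarily slowly. So any extension of their rate to polynomial dictionaries must keep the full power $M^{1/2}$, even with one factor and known $\Psi$.
\end{remark}

\section{When the Urn Does Not Shatter}
\label{sec:none}

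\subsection{Small Dictionaries and Small Dimensions}

Reversing either of the first two conditions in Assumption~\ref{ass:large}(i) prevents shattering.

\begin{theorem}[No shattering]
\label{thm:none}
Let Assumption~\ref{ass:truth} hold, with $p\to\infty$, $p/n\to0$ and $\log M=o(p)$.
\begin{enumerate}
\item[(i)] If $M^2p/n\to0$, then w.h.p.p.\ $K\le q+1$ and $\|\Sigma-\Sigma_0\|_F\le C\sqrt{p/n}$.
\item[(ii)] If $p^2/n\to0$, then w.h.p.p.\ the $q+1$ largest clusters contain $(1-o(1))M$ columns.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eta\to0$, and let $\mathcal B$ be the event that $q+2$ atoms lie within distance $\eta\sqrt p$ of a common subspace of dimension $q$. We first show that $\mathcal B$ is negligible.

Project these atoms onto the subspace. Among the projections, choose a basis of their span with maximal volume. By Cramer's rule, the other projections are combinations of this basis with coefficients in $[-1,1]$. Round the coefficients to multiples of $1/p$. Two of the atoms then lie within $\eta'\sqrt p$ of such rounded combinations of the other $q$, where $\eta'=(q+1)\eta+C/p$. There are at most $M^{q+2}(2p+1)^{2q}=e^{o(p)}$ choices of indices and coefficients.

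The slab has a bounded density. So for any fixed $z\in\R^p$ and $s>0$,
\[
\Pr(\|\zeta-z\|\le\eta'\sqrt p)\le e^{s\eta'^2p}\,\E e^{-s\|\zeta-z\|^2}\le e^{s\eta'^2p}(\pi_0+Cs^{-1/2})^p .
\]
With $s=1/\eta'$ this is $\pi_0^pe^{o(p)}$. Hence $\Pi(\mathcal B)\le\pi_0^{2p}e^{o(p)}$, and $\mathcal B$ is negligible by Lemma~\ref{lem:transfer}(i)--(ii).

Let $d_j\sqrt p$ be the distance from $\zeta_j$ to the span of the $q$ leading eigenvectors of $L$. Then $w_jd_j^2\le\|L^\flat\|$ and $\sum_jw_jd_j^2=\tr L^\flat$.

For (i), Lemma~\ref{lem:transfer}(iii) gives $\|L^\flat\|\le CN^{-1/2}$ w.h.p.p. Since $w_j\ge v/M$, every $d_j^2$ is at most $CMN^{-1/2}=o(1)$. Outside $\mathcal B$ we therefore have $K\le q+1$. Then $\Sigma-\Sigma_0$ has rank at most $2q+1$, which gives the Frobenius bound.

For (ii), Bernstein's inequality gives $P_\theta\{|\tr(S-\Sigma)|>up/\sqrt n\}\le2e^{-cu^2p}$ for fixed $u$ and large $n$, and likewise at the truth. Taking $u$ large, Lemma~\ref{lem:transfer} and Weyl's inequality give, w.h.p.p.,
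\[
\tr L^\flat\le Cp/\sqrt n+CN^{-1/2}=:\eta^4\to0 .
\]
The clusters with $d_j>\eta$ thus have total weight at most $\eta^2$. Outside $\mathcal B$ there are at most $q+1$ others.
\end{proof}

Part (i) covers the whole range of $M$ allowed by BB when $s_0=p\to\infty$. For these truths and known variances, it removes both $M$ and $\log n$ from their rate.

\subsection{A Spike at the Zero Vector}

Shattering occurs because a zero column is exponentially improbable. A spike acting on the whole column, in the spirit of \citet{legramanti}, removes the cause. BB use a spike of this kind when computing the weight of a new cluster in their sampler, although their model and theory use the product form.

\begin{proposition}
\label{prop:repair}
In the prior, replace $G_0$ by $\varpi\delta_{\mathbf 0}+(1-\varpi)G_0$, with $\varpi\in(0,1)$ fixed. Keep Assumption~\ref{ass:truth}, with the true atoms drawn from the original $G_0$. Let $M\to\infty$, $\log M=o(p)$ and $p/n\to0$. Then w.h.p.p.
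\[
K\le C\log M,\qquad \|\Sigma-\Sigma_0\|_F\le C\sqrt{p\log M/n}.
\]
If also $M^2p/n\to0$, then $r=q$ w.h.p.p.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:transfer} now holds with $z_n=cM^{-C}$. By Chernoff's bound, $\Pi(K>C'\log M)=o(z_n)$ for large $C'$. The Frobenius bound follows from the operator norm bound and $\rank(\Sigma-\Sigma_0)\le K+q$.

When $K\le C'\log M$, \eqref{eq:rm} shows that every non-zero eigenvalue of $L$ is at least $v/(2M)$, except with prior probability $2e^{-cp}=o(z_n)$. With probability tending to one, $L_0$ has exactly $q$ non-zero eigenvalues, and they satisfy the same bound. If $M^2p/n\to0$, then $v/(2M)\gg N^{-1/2}$, and Weyl's inequality shows that the two ranks agree.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection*{Theoretical findings}

In the model studied here, the dictionary size is more than an upper bound. Every candidate column must join some cluster, and when $p\gg\sqrt n$ it is cheaper to hide the surplus than to delete it. Hiding becomes possible once $M\gg\sqrt{n/p}$. Across this threshold, the number of clusters passes from at most $q+1$ to a positive fraction of $M$. It later levels off at $k^*$, far above the prior's $\alpha\log M$. By Lemma~\ref{lem:transfer}(iii), the spurious factors can be removed by thresholding the eigenvalues of $L$ at a multiple of $\sqrt{p/n}$. They are not removed by exact zeros or exact ties, which the construction was designed to use in place of a threshold.

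\subsection*{Limitations}

Our theorems use the slab variance $1/(Ms_0)$ of the theory in BB, with $s_0=p$, fixed $\alpha$ and $\Psi=I_p$. They say nothing about the numerical studies in BB, which use slab variance one. We do not settle their conjecture for $M\le C\log n$: Theorem~\ref{thm:none} leaves room for one surplus factor, and it covers only the truths of Assumption~\ref{ass:truth}. The restriction $n^4=O(p^7)$ for $q\ge1$ enters only in the trace estimate of Step~5, and we do not know whether it is needed.

\subsection*{Future work}

The windows $M\asymp\sqrt{n/p}$ and $p\asymp\sqrt n$ remain open, as does the case of unknown $\Psi$. A free $\Psi$ can absorb the excess trace, which should remove the term $\kappa/4$ from \eqref{eq:cost}. This suggests that shattering then begins near $p=n^{2/5}$, but we have not proved it.

\appendix
\section{Derivation of the Exponential Moments}

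\subsection{Proof of Lemma~\ref{lem:tilt}}

Under $\E_0$, the Wishart law of $S$ has density proportional to $e^{-D(S)}$ with respect to $(\det S)^{-(d+1)/2}dS$. This reference measure is invariant under congruence. Put
\[
J(z)=\sum_{i=0}^{d-1}\log\Gamma(z-i/2)-dz\log z+dz .
\]
The multivariate gamma integral gives, for $u>-1/2$,
\[
\mathcal K(u):=\log\E_0e^{-uD}=J(n(1+u)/2)-J(n/2)+u\mu_d .
\]
Since $(\log\Gamma)''(z)=1/z+O(z^{-2})$, for $z\ge n/2$ we have
\[
J''(z)=\sum_{i=0}^{d-1}\frac{i/2}{z(z-i/2)}+O(d/z^2)=(1+o(1))\frac{p^2}{4z^2}.
\]
Thus $\mathcal K''(u)=(1+o(1))p^2/4$ uniformly on $[0,st]$, because $t\to0$. Also $\mathcal K(0)=\mathcal K'(0)=0$. It follows that $\Var(tD)=O(V^2)$ and $\mathcal K(st)=(1+o(1))s^2V^2/8$. Moreover $\Var(\beta U)=\beta^2nd/2=O(N)$. This proves the first assertions.

Let $\varphi(x)=-x-\log(1-x)$. For $u\ge0$ and symmetric $A\prec(1+u)I$, change variables by the congruence with $(I-A/(1+u))^{1/2}$. This gives the exact identity
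\[
\log\E_0\exp\{\tfrac n2\tr A(S-I)-uD\}=\mathcal K(u)+\tfrac n2(1+u)\tr\varphi\Bigl(\frac A{1+u}\Bigr).
\]
By \eqref{eq:lr}, $\log\mathcal R_L=\frac n2\tr B(S-I)-\frac n2\tr\varphi(B)$. Let $\ell_i$ be the eigenvalues of $L$, and put $x_i=\ell_i/(1+\ell_i)$. Taking $A=B-s\beta I$ and $u=st$,
\[
\log\E_Le^{-sT}=\mathcal K(st)+\frac n2\sum_{i=1}^d\Bigl\{(1+st)\varphi\Bigl(\frac{x_i-s\beta}{1+st}\Bigr)-\varphi(x_i)\Bigr\}.
\]
We use the two expansions
\begin{align*}
\varphi(x_i-s\beta)-\varphi(x_i)&=s\beta-\log\{1+s\beta(1+\ell_i)\}=-s\beta\ell_i+\tfrac12s^2\beta^2+O(\beta^2\ell_i+\beta^3),\\
(1+u)\varphi\Bigl(\frac x{1+u}\Bigr)-\varphi(x)&=-\tfrac12ux^2\{1+O(u+|x|)\}.
\end{align*}
Since $n\beta^2=O(N/p)=o(1)$, the first contributes $s^2\kappa/4-\frac12s\rho N\tr L+o(1)$. The second, with $x=x_i-s\beta$, contributes $-(1+o(1))\frac14sVN\sum_i(x_i-s\beta)^2$. Finally $\sum_i(x_i-s\beta)^2=(1+o(1))\|L\|_F^2+O(1/p)$, and $VN/p=o(V^2)$. \qed

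\subsection{Proof of Lemma~\ref{lem:quad}}

An entry of $\zeta$ is bounded and symmetric with variance one. Its cumulant generating function is therefore at most $x^2/2+C\min(x^4,x^2)$. Put $G(x)=\{\sum_i\min(x_i^4,x_i^2)\}^{1/2}$, which is a $2$-Lipschitz function on $\R^p$. Let $x\sim\N_p(0,A)$ be independent of $\zeta$, and let $x'\sim\N_p(0,A')$, where $A'=A(I-A)^{-1}\preceq2A$. Then
\[
\E e^{\zeta^\top A\zeta/2}=\E e^{\zeta^\top x}\le\E e^{\|x\|^2/2+CG(x)^2}=\det(I-A)^{-1/2}\,\E e^{CG(x')^2}.
\]
The logarithm of the determinant factor is at most $\frac12\tr A+\frac14(1+C\|A\|)\|A\|_F^2$.

For the last factor, write $G=G(x')$ and use $G^2\le2(\E G)^2+2(G-\E G)^2$. We have $(\E G)^2\le\sum_i\E x_i'^4\le12\sum_iA_{ii}^2$. By Gaussian concentration, $G-\E G$ is sub-Gaussian with variance proxy $8\|A\|$. Hence
\[
\E e^{2C(G-\E G)^2}\le(1-32C\|A\|)^{-1/2}\le e^{C'\|A\|}
\]
when $\|A\|$ is small. Combining these bounds proves the lemma. \qed

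\end{document}
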